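# Worst-Case Optimal Overlapping Schedules for Cyclic Federated Gradient Descent with Heterogeneous Communication Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

Devices in a federated learning system differ in how often they can transmit. This paper considers $M$ clients arranged in cyclically activated groups, where client $m$ may join at most $r_m$ groups and $r_1\le\dots\le r_M$. Each active client takes one gradient step. The losses are $L$-smooth, the global objective is $\mu$-Polyak–Łojasiewicz, and $\kappa=L/\mu\ge16$. Gradient heterogeneity is at most $\zeta$ across clients and at most $\nu\le\zeta$ across the data shards of one client. We prove that, after sufficiently many cycles $I$, the best worst-case error is
$$\Theta\!\left(\frac{\kappa^2}{\mu I^2}\left[\frac{\zeta^2}{M^2}\sum_{m=1}^M\Big(\frac{m}{r_m^3}+\frac1{r_m^2}\Big)+\nu^2\right]\right).$$
The optimum is over deterministic, data-independent schedules with at most $M/2$ clients per group, arbitrary splitting weights, and nonincreasing per-cycle step sizes of at most $1/(4L)$. The hidden constants are absolute, and an explicit schedule attains the rate. For $\nu=0$, we also determine the constant-step error floor of every individual schedule, up to absolute constants.

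# Chapter 1. Introduction

In cross-device federated learning (FL), a server trains a model from updates computed on private client data [2]. A shared wireless channel carries only some of these updates at once, so clients are placed in groups that take turns. The model then drifts toward whichever clients transmitted most recently, and the arrangement of the groups controls the size of this drift.

Agrawal [1] proposed letting well-connected clients join several groups, using a different shard of their data in each. Theorem 1 of that thesis bounds the error of the method under the Polyak–Łojasiewicz (PL) condition and bounded gradients. The thesis then compares four schedules through this bound. Without a lower bound, the comparison cannot establish whether overlap helps or which schedule is best.

## 1.1 Motivation

Consider a monitoring network in which a few battery-powered sensors report once a day, while mains-powered stations can report hourly. The operator needs to know whether the hourly reports are worth collecting, since the model must still wait a day for some of its data. If they are, the operator also needs to know how many to collect and in what order.

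## 1.2 Contribution

We address the two design questions of [1], on the number of memberships and on data splitting, for the one-step method analyzed there. Under the conditions in the abstract, we obtain the following.

- **The optimal rate for every budget profile (Theorem 1).** The budgets enter only through $\Phi=M^{-2}\sum_m(m/r_m^3+1/r_m^2)$. Once an exponentially decaying transient has passed, the upper and lower bounds match in all parameters, with no logarithmic gap.
- **The error floor of every schedule (Theorem 2).** We sharpen the bound of [1] and remove its bounded-gradient assumption. For full-data updates, the new floor is tight schedule by schedule.
- **Design rules (Section 4.2).** With full-data updates and $n\le M/2$ clients of budget one, the other clients gain from up to order $(M/n)^{2/3}$ memberships and no more. Fixed worst-case shards can erase this gain. Fresh random shards add only a term inversely proportional to the amount of data.

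# Chapter 2. Related Work

The closest works are [1] and Cho et al. [3]. For disjoint, fully participating groups and PL objectives, [3] gives error $\tilde O(\kappa^2\alpha^2/(\mu I^2))$, where the inter-group heterogeneity $\alpha$ can be as large as $\zeta$. Random reshuffling achieves $\tilde O(\kappa^2\zeta^2/(\mu MI^2))$ after $I$ epochs [4, 5], and Malinovsky et al. [6] apply reshuffling to clients. These schemes visit all clients equally often. Periodic participation has also been treated by changing the update through amplification or control variates [7, 8].

Bounding the error by partial sums of gradient deviations is an established technique [9, 10, 11, 12], and Lemma 1 below is a centered version of it. The frameworks of [10, 11] permit repeated components, but do not optimize the order under unequal budgets. GraB [13] reduces the partial sums by observing gradients, whereas our schedule depends only on the communication constraints.

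For a fixed permutation, Safran and Shamir [14] prove a lower bound of order $I^{-2}$. Cha et al. [15] and Kim et al. [16] obtain the factor $\kappa^2$ for constant step sizes, with heterogeneity allowed to grow as $\kappa\|\nabla F\|$. Our lower bound covers overlapping weighted groups and decreasing steps. It uses a nonconvex PL objective with uniformly bounded heterogeneity.

Several ingredients are borrowed. Reversed passes come from FlipFlop [17], finite-field mixing from universal hashing [18], and the two-phase step size from Stich [19]. Rajput et al. [20] used a nonquadratic loss to turn oscillation into bias. The link between cut norms and Grothendieck's inequality follows [21], and our test functions are in the spirit of Roth's method [22].

# Chapter 3. Proposed Methodology

## 3.1 Problem Formulation

The goal is to minimize $F=\frac1M\sum_{m=1}^MF_m$ on $\mathbb R^d$, where $M\ge2$. A *schedule* is a nonnegative $M\times K$ matrix $(p_{m,k})$ with unit row sums and no zero column. Group $k$ is $\sigma(k)=\{m:p_{m,k}>0\}$. In this group, client $m$ uses a loss $F_{m,k}$, and
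$$F_m=\sum_kp_{m,k}F_{m,k}.$$
With data splitting, $F_{m,k}$ is the empirical risk on a shard $\mathcal B_{m,k}$ of the local dataset $\mathcal B_m$, and $p_{m,k}=|\mathcal B_{m,k}|/|\mathcal B_m|$. With full-data updates, $F_{m,k}=F_m$.

In cycle $i=0,1,\dots$ and round $k=1,\dots,K$, the update is
$$\mathbf w^{(i,k)}=\mathbf w^{(i,k-1)}-\frac{h_i}M\sum_{m\in\sigma(k)}p_{m,k}\nabla F_{m,k}(\mathbf w^{(i,k-1)}),\qquad \mathbf w^{(i+1,0)}=\mathbf w^{(i,K)}.\tag{3.1}$$
This is the recursion analyzed in [1], with $h_i=\eta M$. Write $\Delta_i=F(\mathbf w^{(i,0)})-F^*$, where $F^*=\min F$.

Fix integer budgets $1\le r_1\le\dots\le r_M$ and an integer capacity $1\le b\le M/2$. A schedule is *admissible* if client $m$ belongs to at most $r_m$ groups and every group has at most $b$ clients. The number of groups is free. Define
$$\Phi=\frac1{M^2}\sum_{m=1}^M\Big(\frac m{r_m^3}+\frac1{r_m^2}\Big).$$
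The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants.

## 3.2 The Lag of a Schedule

Put $q_k=\frac1M\sum_mp_{m,k}$ and $t_k=\sum_{l\le k}q_l$, so that $t_0=0$ and $t_K=1$. We identify round $k$ with the interval $[t_{k-1},t_k)$. On this interval, the *lag* of client $m$ is
$$s_m(t)=\sum_{l<k}p_{m,l}-t_{k-1}.$$
It compares the weight that $m$ has delivered with the average over all clients. With $\bar s_m=\int_0^1s_m$, define
$$\Gamma=\frac1M\max_{u\in[-1,1]^M}\int_0^1\Big|\sum_mu_m(s_m-\bar s_m)\Big|\,dt,\qquad \beta=\frac1M\sum_m|\bar s_m|.$$
The corresponding gradient quantities are
$$P_k(\mathbf w)=\frac1M\sum_{l\le k}\sum_mp_{m,l}\big(\nabla F_{m,l}(\mathbf w)-\nabla F(\mathbf w)\big),\qquad \bar P=\sum_kq_kP_{k-1}.$$
Note that $P_0=P_K=0$.

## 3.3 Constructing Groups for Multi-group Participation

Sort the clients into classes $A_j=\{m:2^j\le r_m<2^{j+1}\}$ for $j\ge0$. Set
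$$n_j=|A_j|,\qquad S_j^2=n_j^28^{-j}+n_j4^{-j},\qquad S^2=\sum_jS_j^2.$$
Then
$$S^2/16\le M^2\Phi\le2S^2.\tag{3.2}$$
The left inequality follows from $\sum_{m\in A_j}m\ge n_j^2/2$. For the right one, put $x_j=n_j8^{-j/2}$ and observe that
$$\sum_m\frac m{r_m^3}\le\sum_{j'\le j}x_{j'}x_j8^{-(j-j')/2}\le2\sum_jx_j^2.$$

**Algorithm 1: Overlapping groups from communication budgets**

1. For each class $A_j$, divide a nominal clock $[0,1]$ into $2^j$ equal *passes*. Divide each pass into $g_j=\max(1,2^{j-1})$ equal *slots*.
2. Partition $A_j$ into $g_j$ possibly empty *teams* of size at most $\lceil n_j/g_j\rceil$. For $j\le1$, the single team occupies every slot.
3. For $j\ge2$, write $g=g_j$. Identify $\{0,\dots,g-1\}$ with the field $\mathbb F_g$ so that addition is bitwise XOR, and index the teams by $\mathbb F_g$. Let $\gamma_1,\dots,\gamma_{g-1}$ list the nonzero elements, and set $\gamma_g=1$. For $l=1,\dots,g$, slot $x$ of pass $2l-1$ belongs to team $\gamma_lx$. Pass $2l$ uses the reverse order.
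4. At the end of each slot, every member of its team makes an upload of weight $2^{-j}$. List the uploads of all classes by nominal time, breaking ties arbitrarily.
5. Cut the list greedily into consecutive groups with at most $b$ uploads and total weight at most $S$. Let $p_{m,k}$ be the total weight of client $m$ in group $k$.

Step 5 is possible because $2^{-j}\le S$ whenever $n_j\ge1$. A client in $A_j$ makes $2^j\le r_m$ uploads, so the schedule is admissible.

The greedy cut gives $K\le\sum_mr_m/b+2M/S+1$. Since $S^2\ge\sum_mr_m^{-2}\ge M^3/(\sum_mr_m)^2$, we have $K\le4\sum_mr_m/b$ whenever $b\le\sqrt M$.

# Chapter 4. Theoretical Analysis of Overlapping Participation

## 4.1 Convergence Theorems

**Assumption 1.** Every $F_{m,k}$ is $L$-smooth.

**Assumption 2.** For some $0<\mu\le L$ and all $\mathbf w$, we have $\|\nabla F(\mathbf w)\|^2\ge2\mu(F(\mathbf w)-F^*)$. We write $\kappa=L/\mu$.

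**Assumption 3.** At every point, $\|\nabla F_m-\nabla F\|\le\zeta$ and $\|\nabla F_{m,k}-\nabla F_m\|\le\nu$.

We measure heterogeneity per client because the group-level constant of [1, 3] changes with the schedule. Full-data updates correspond to $\nu=0$.

For $\Delta>0$, define the minimax error $\mathcal E_I=\inf\sup\Delta_I$. The infimum is over admissible schedules and deterministic steps $1/(4L)\ge h_0\ge\dots\ge h_{I-1}>0$. The supremum is over dimensions, losses satisfying Assumptions 1–3, and initial points with $\Delta_0\le\Delta$. In particular, the losses are chosen after the schedule.

**Theorem 1.** *Let $\kappa\ge16$, $0\le\nu\le\zeta$ and $I\ge1$, and put*
$$\varepsilon_I=\frac{\kappa^2(\zeta^2\Phi+\nu^2)}{\mu I^2}.$$
*For all budgets and every capacity $1\le b\le M/2$,*
$$\min(\Delta,\varepsilon_I)\ \lesssim\ \mathcal E_I\ \lesssim\ e^{-I/(16\kappa)}\Delta+\varepsilon_I.$$
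*Thus $\mathcal E_I\asymp\varepsilon_I$ whenever $\varepsilon_I\le\Delta\le e^{I/(16\kappa)}\varepsilon_I$. Algorithm 1 attains the upper bound, and the lower bound holds already in dimension two.*

*If arbitrary steps in $(0,1/(4L)]$ are allowed, even adaptive ones, the lower bound holds with $\varepsilon_I/\kappa^2$ in place of $\varepsilon_I$.*

**Theorem 2.** *Fix any schedule and a constant step $0<h\le1/(4L)$.*

*(a) Let $D=\sup_{\mathbf w}\sum_kq_k\|P_{k-1}(\mathbf w)-\bar P(\mathbf w)\|$ and $E=\sup_{\mathbf w}\|\bar P(\mathbf w)\|$. Under Assumptions 1 and 2,*
$$\Delta_I\le4\Big(1-\frac{\mu h}2\Big)^I\Delta_0+\frac{6h^2L^2D^2}\mu+3Lh^2E^2.$$
*Under Assumption 3, $D\le2\zeta\Gamma+\nu$ and $E\le\zeta\beta+\nu/2$.*

*(b) If $\nu=0$ and $\kappa\ge16$, then, over all initial points and all losses satisfying Assumptions 1–3,*
$$\sup\ \limsup_{I\to\infty}\Delta_I\asymp h^2\zeta^2\Big(\frac{L^2\Gamma^2}\mu+L\beta^2\Big).$$

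The proofs use four lemmas, which are proved in the Appendix. The first two connect the optimization error to partial sums.

**Lemma 1.** *Let Assumptions 1 and 2 hold, let $h\le1/(4L)$, and let $\omega:\mathbb R^d\to\mathbb R^d$ be $L/2$-Lipschitz. The first and last iterates of a cycle can be written uniquely as $\mathbf z+h\omega(\mathbf z)$ and $\mathbf z'+h\omega(\mathbf z')$. With $D_\omega=\sum_kq_k\|P_{k-1}(\mathbf z)-\omega(\mathbf z)\|$,*
$$F(\mathbf z')-F^*\le\Big(1-\frac{\mu h}2\Big)(F(\mathbf z)-F^*)+\frac32h^3L^2D_\omega^2.$$

For real numbers $e_{m,k}$ with $\sum_{m,k}p_{m,k}e_{m,k}=0$, write
$$\pi_k=\frac1M\sum_{l\le k}\sum_mp_{m,l}e_{m,l},\qquad\bar\pi=\sum_kq_k\pi_{k-1},\qquad a=\sum_kq_k|\pi_{k-1}-\bar\pi|.$$

**Lemma 2.** *Let $\kappa\ge16$ and $Y\ge0$. There is an $L$-smooth, $\mu$-PL function $F$ on $\mathbb R^2$ with $F^*=0$ and $F(x,y)\ge\mu(y+Y)^2$, with equality when $x=0$, that has the following property. For the losses $F_{m,k}=F+e_{m,k}x$, every cycle with step $h\le1/(4L)$ from $(x,y)$ to $(x',y')$ satisfies:*

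*(i) if $y+Y\ge0$, then $y'+Y\ge(1-2\mu h)(y+Y)$;*

*(ii) if $y\ge0$ and $Y\le\kappa ha/64$, then $y'\ge0$;*

*(iii) if $y\ge0$ and $Y=0$, then $y'\ge(1-hL/4)y+h^2La/32$.*

The other two lemmas solve the scheduling problem.

**Lemma 3.** *Every admissible schedule has $\Gamma^2\gtrsim\Phi$.*

**Lemma 4.** *For the schedule of Algorithm 1 and any vectors with $\|u_m\|\le1$,*
$$\Big(\int_0^1\Big\|\sum_ms_m(t)u_m\Big\|^2dt\Big)^{1/2}\le30S.$$

We also use Grothendieck's inequality (see [21]). For a real matrix $(c_{mk})$ and Euclidean vectors $u_m,v_k$ of norm at most one, it states that
$$\sum_{m,k}c_{mk}\langle u_m,v_k\rangle\le2\max_{\epsilon_m,\epsilon_k'\in\{\pm1\}}\sum_{m,k}c_{mk}\epsilon_m\epsilon_k'.$$
Taking $c_{mk}=q_k(s_m(t_{k-1})-\bar s_m)$ and optimizing over the $v_k$ gives
$$\int_0^1\Big\|\sum_m(s_m-\bar s_m)u_m\Big\|\,dt\le2M\Gamma.\tag{4.1}$$

**Proof of Theorem 1.**

*Upper bound.* Since $\sum_m(\nabla F_m-\nabla F)=0$,
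$$P_{k-1}=\frac1M\sum_ms_m(t_{k-1})(\nabla F_m-\nabla F)+Z_{k-1},\qquad Z_k=\frac1M\sum_m\sum_{l\le k}p_{m,l}(\nabla F_{m,l}-\nabla F_m).\tag{4.2}$$
For each client, the sum over $l\le k$ is the negative of the sum over $l>k$, and one of the two has total weight at most $1/2$. Hence $\|Z_k\|\le\nu/2$. Lemma 4 and Lemma 1 with $\omega=0$ give
$$\Delta_{i+1}\le\Big(1-\frac{\mu h_i}2\Big)\Delta_i+\frac32h_i^3L^2D_*^2,\qquad D_*=\frac{30\zeta S}M+\frac\nu2.\tag{4.3}$$

Let $i_0=\lceil I/2\rceil$, and use $h_i=1/(4L)$ for $i<i_0$. Then
$$\Delta_{i_0}\le e^{-I/(16\kappa)}\Delta_0+\frac{3D_*^2}{16\mu}.$$
For $i\ge i_0$, use $h_i=8/(\mu x_i)$ with $x_i=32\kappa+i-i_0$. The resulting sequence is nonincreasing. With $V=\kappa^2D_*^2/\mu$, inequality (4.3) becomes
$$\Delta_{i+1}\le(1-4/x_i)\Delta_i+768V/x_i^3.$$
Because $(x-2)/x^3\le(x+1)^{-2}$, induction from $i_0$ gives
$$\Delta_i\le e^{-I/(16\kappa)}\Delta_0+384V/x_i^2.$$
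Now use $x_I\ge I/2$ and (3.2).

*Lower bound.* Fix an admissible schedule. We give two choices of $e_{m,k}$ that satisfy Assumption 3.

First, let $u$ attain the maximum defining $\Gamma$, let $\bar u$ be its mean, and set
$$e_{m,k}=\tfrac\zeta2(u_m-\bar u).\tag{4.4}$$
Then $\pi_{k-1}=\frac\zeta{2M}\sum_mu_ms_m(t_{k-1})$. By Lemma 3, $a=\zeta\Gamma/2\gtrsim\zeta\sqrt\Phi$.

Second, let $\chi(t)$ be $\cos(2\pi t)/(2\pi)$ or $\sin(2\pi t)/(2\pi)$, and set
$$e_{m,k}=\frac\nu2\cdot\frac{\chi(t_k)-\chi(t_{k-1})}{q_k}.$$
Here $|e_{m,k}|\le\nu/2$, so Assumption 3 holds because $\nu\le\zeta$. Also $\pi_k=\frac\nu2(\chi(t_k)-\chi(0))$, so $\pi_K=0$ as required.

Draw $t,t'$ independently, each equal to $t_{k-1}$ with probability $q_k$. Then $a\ge\frac\nu4\mathbb E|\chi(t)-\chi(t')|$. Since $q_k\le|\sigma(k)|/M\le1/2$, an arc of length $1/4$ in $\mathbb R/\mathbb Z$ has probability at most $3/4$. Thus $t$ and $t'$ are at circular distance at least $1/8$ with probability at least $1/4$. One of the two choices of $\chi$ therefore gives $a\gtrsim\nu$.

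The better of the two constructions has $a^2\gtrsim\zeta^2\Phi+\nu^2$. We may assume $a>0$. Apply Lemma 2 with
$$h_*=\frac1{4\mu I},\qquad Y=\min\Big(\frac{\kappa h_*a}{64},\sqrt{\Delta/\mu}\Big),$$
and start at the origin, so that $\Delta_0=\mu Y^2\le\Delta$. The cycles with $h_i\ge h_*$ come first, and by (ii) they preserve $y\ge0$. By (i), the remaining cycles multiply $y+Y$ by at least $(1-1/(2I))^I\ge1/2$. Hence
$$\Delta_I\ge\mu Y^2/4\gtrsim\min(\Delta,\varepsilon_I).$$

*Arbitrary steps.* Apply Lemma 2 with $Y=0$ and with $16\mu\le L$ in place of $L$. Start at $(0,y_0)$, where $y_0=\min(a/(16\mu I),\sqrt{\Delta/\mu})$. The bound in (iii) is increasing in $y$, and its minimum over $h$ is at least $y-8\mu y^2/a$. Each cycle therefore lowers $\min(y,y_0)$ by at most $y_0/(2I)$. It follows that $\Delta_I\ge\mu y_0^2/4\gtrsim\min(\Delta,\varepsilon_I/\kappa^2)$. ∎

**Proof of Theorem 2.**

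(a) The functions $f_k=(Mq_k)^{-1}\sum_mp_{m,k}F_{m,k}$ are $L$-smooth, and
$$P_k=(1-t_k)\sum_{l\le k}q_l\nabla f_l-t_k\sum_{l>k}q_l\nabla f_l.$$
So $P_k$ is Lipschitz with constant $2t_k(1-t_k)L\le L/2$, and Lemma 1 applies with $\omega=\bar P$. Iterating it gives
$$F(\mathbf z_I)-F^*\le(1-\mu h/2)^I(F(\mathbf z_0)-F^*)+3h^2L^2D^2/\mu.$$
Smoothness implies $\|\nabla F\|^2\le2L(F-F^*)$, and hence
$$F(\mathbf v)-F^*\le2(F(\mathbf v')-F^*)+L\|\mathbf v-\mathbf v'\|^2.$$
Apply this at $i=0$ and at $i=I$, using $\|\mathbf w^{(i,0)}-\mathbf z_i\|\le hE$. The bounds on $D$ and $E$ follow from (4.1) and (4.2).

(b) The upper bound follows from (a). For the lower bound, use (4.4) in Lemma 2 with $Y=\kappa h\zeta\Gamma/128$, starting at the origin. By (ii), $\Delta_I\ge\mu Y^2\gtrsim h^2\zeta^2L^2\Gamma^2/\mu$ for all $I$. This suffices if $\beta<\Gamma$.

If $\beta\ge\Gamma$, also consider $F(x)=Lx^2/2$ and $F_{m,k}=F+e_{m,k}x$, using (4.4) with $u_m=\operatorname{sign}\bar s_m$. Then $\bar\pi=\zeta\beta/2$ and $a\le\zeta\Gamma/2$. The cycle map is an affine contraction, so it has a periodic orbit $x_0,\dots,x_K=x_0$. Periodicity forces $\sum_kq_kx_{k-1}=0$.

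Put $X=\sum_kq_k|x_{k-1}|$. We have $x_k=x_0-h\pi_k+\delta_k$ with $|\delta_k|\le X/4$. Subtracting the weighted mean gives $X\le ha+X/2$. Taking the weighted mean then gives
$$x_0\ge h\bar\pi-ha/2\ge h\zeta\beta/4.$$
On this orbit, $\Delta_I\ge Lh^2\zeta^2\beta^2/32$ for all $I$. ∎

**Comparison with Theorem 1 of [1].** That theorem assumes that gradients are bounded by a constant $G$ and that $\|\,|\sigma(k)|^{-1}\sum_{m\in\sigma(k)}\nabla F_m-\nabla F\|\le\alpha$. Its stated floor is at least $U_1^2/(2M\mu)$, where
$$U_1\ge LM\sum_kq_k\sum_{l<k}\Big(G\sum_{m\in\sigma(l)}(1-p_{m,l})+|\sigma(l)|\alpha\Big).$$
Under those assumptions, the triangle inequality gives
$$M\|P_l-P_{l-1}\|\le2G\sum_{m\in\sigma(l)}(1-p_{m,l})+|\sigma(l)|\alpha.$$
Thus $E\le2U_1/(LM^2)$ and $D\le4U_1/(LM^2)$. The floor in Theorem 2(a) is therefore at most $108\eta^2U_1^2/(M^2\mu)$, even before any cancellation between groups is used.

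## 4.2 Impact of Participation Strategies

We evaluate Theorem 1 in four scenarios, with $\nu=0$ and in the regime where $\mathcal E_I\asymp\varepsilon_I$.

**Scenario 1: light overlap.** If at least half the clients join at most two groups, then $\Phi\asymp1$. This covers the four schedules compared in [1] whenever their groups contain at most $M/2$ clients. None of them improves the worst-case rate of disjoint groups by more than a constant.

**Scenario 2: equal budgets $r\le M$.** Here $\Phi\asymp r^{-3}$. With $N=rI$ uploads allowed per client, the error is of order $\kappa^2\zeta^2/(\mu rN^2)$. Disjoint groups, as in [3], have worst-case error of order $\kappa^2\zeta^2/(\mu N^2)$. Overlap therefore gains a factor $r$ at equal communication. For $b\le\sqrt M$, the numbers of rounds are also comparable.

**Scenario 3: a few slow clients.** Let $1\le n\le M/2$ clients have budget one, and let the others have budget $r\le M$. Then $\Phi\asymp(n/M)^2+r^{-3}$. The gain is cubic in $r$ until $r\asymp(M/n)^{2/3}$, and saturates there.

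**Scenario 4: graded links.** Let $r_m=\lceil m^\rho\rceil$ for a fixed $\rho>0$. With constants depending on $\rho$,
$$\Phi\asymp\begin{cases}M^{-3\rho},&\rho<2/3,\\ M^{-2}\log M,&\rho=2/3,\\ M^{-2},&\rho>2/3.\end{cases}$$

These scenarios lead to two observations.

(i) **The slowest link does not determine the rate.** In Scenarios 3 and 4, a method that visits all clients equally often completes one epoch per cycle. The reshuffling bound then has $1/M$ in place of $\Phi$. By using the additional uploads of the faster clients, Algorithm 1 can reach order $1/M^2$.

(ii) **Fixed shards can remove the benefit of overlap.** If $\nu\asymp\zeta$, Theorem 1 gives the same rate for all budgets. Redrawing the shards avoids this obstruction, as the next result shows.

**Corollary 1.** *Let every sample loss be $L$-smooth, and assume Assumption 2 and the $\zeta$-bound of Assumption 3. Suppose each client has at least $B\ge2$ samples, whose gradients have variance at most $v^2$ at every point. Use Algorithm 1 and the steps from the upper-bound proof, and suppose all $p_{m,k}|\mathcal B_m|$ are integers. If clients split their data uniformly and independently in each cycle, then*
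$$\mathbb E\Delta_I\lesssim e^{-I/(16\kappa)}\Delta_0+\frac{\kappa^2}{\mu I^2}\Big(\zeta^2\Phi+\frac{v^2}{MB}\Big).$$

**Proof.** Condition on the start of a cycle. The client contributions to $MZ_k$ at that point are independent and centered. A client that has used a fraction $f$ of its data contributes variance at most $f(1-f)v^2/(B-1)$, by the formula for sampling without replacement. Hence $\mathbb E\|Z_k\|^2\le v^2/(2MB)$.

By (4.2), Lemma 4 and Jensen's inequality, (4.3) holds in expectation with $D_*^2=2(30\zeta S/M)^2+v^2/(MB)$. The same induction completes the proof. ∎

# Chapter 5. Conclusion

Under the conditions of Theorem 1, the value of heterogeneous communication in cyclic federated gradient descent is described by the single quantity $\Phi$. Multi-group participation can improve the worst-case error by an unbounded factor, but only when most clients take part in it. Algorithm 1 achieves the best possible order for every budget profile without observing any data.

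# Chapter 6. Future Scope

The results are theoretical, and three restrictions remain.

1) **Step sizes.** The cap $1/(4L)$ requires at least order $\kappa$ cycles before the transient decays. For nonmonotone steps, our bounds differ by a factor $\kappa^2$.

2) **Other protocols.** The lower bound does not cover random schedules evaluated on a fixed instance, data-dependent groups, or servers that store corrections.

3) **Local training.** As in the theorem of [1], each upload contains one gradient step. The optimal schedule with several local steps is not determined here.

# Appendix. Proofs of the Lemmas

## A.1 Proof of Lemma 1

Existence and uniqueness of $\mathbf z,\mathbf z'$ follow because $h\omega$ is a contraction. Let $\mathbf w_0,\dots,\mathbf w_K$ be the iterates of the cycle. Put $\mathbf g=\nabla F(\mathbf z)$ and $R=\sum_kq_k\|\mathbf w_{k-1}-\mathbf z\|$. Comparing each gradient in (3.1) with its value at $\mathbf z$ gives
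$$\mathbf w_k-\mathbf z=-ht_k\mathbf g-h(P_k(\mathbf z)-\omega(\mathbf z))-h\delta_k,\qquad\|\delta_k\|\le LR.$$
Since $\sum_kq_kt_{k-1}\le1/2$, we get $R\le h\|\mathbf g\|/2+hD_\omega+R/4$. Hence
$$LR\le\tfrac16\|\mathbf g\|+\tfrac43hLD_\omega.$$

At $k=K$, the identity reads $\mathbf z'=\mathbf z-h(\mathbf g+\mathbf e)$, where $\mathbf e=\delta_K+\omega(\mathbf z')-\omega(\mathbf z)$. Thus $\|\mathbf e\|\le LR+\frac18(\|\mathbf g\|+\|\mathbf e\|)$, and so
$$\|\mathbf e\|\le\tfrac13\|\mathbf g\|+\tfrac{32}{21}hLD_\omega.$$
The inequality $(x+y)^2\le\frac92x^2+\frac97y^2$ yields $\|\mathbf e\|^2\le\frac12\|\mathbf g\|^2+3h^2L^2D_\omega^2$. By smoothness and $hL\le1$,
$$F(\mathbf z')\le F(\mathbf z)-\frac h2\|\mathbf g\|^2+\frac h2\|\mathbf e\|^2\le F(\mathbf z)-\frac h4\|\mathbf g\|^2+\frac32h^3L^2D_\omega^2.$$
Assumption 2 finishes the proof. ∎

## A.2 Proof of Lemma 2

The objective is a valley that narrows on the way to its minimizer. Oscillation across the valley keeps the iterates from passing the narrow part. Let $\lambda=L/8\ge2\mu$, and define
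$$\psi(x,y)=\frac{x^2y}{\sqrt{x^2+y^2}},\quad\psi(0,0)=0,\qquad F(x,y)=\lambda\big(2x^2-\psi(x,y)\big)+\mu(y+Y)^2.$$

*Regularity.* Away from the origin, write $(c,s)=(x,y)/\sqrt{x^2+y^2}$. Differentiation gives
$$\psi_x=x(s+s^3),\qquad\psi_y=xc^3,$$
$$\psi_{xx}=s^3(3s^2-1),\qquad\psi_{xy}=c^3(4-3c^2),\qquad\psi_{yy}=-3c^4s.$$
The gradient extends continuously to the origin, and each Hessian entry has absolute value at most $2$. So $\psi$ is $4$-smooth and $F$ is $L$-smooth. Also $|\psi_{yy}|\le1$ and $\psi_y(x,0)=|x|$. We therefore have
$$|\psi|\le x^2,\qquad2\lambda|x|\le|F_x|\le6\lambda|x|,\qquad\max(0,|x|-|y|)\le\psi_y\le|x|.$$
The first bound gives $F\ge\mu(y+Y)^2$ and $F^*=0$. Moreover, $F_y^2\ge2\mu^2(y+Y)^2-\lambda^2x^2$, so
$$\|\nabla F\|^2\ge3\lambda^2x^2+2\mu^2(y+Y)^2\ge2\mu F.$$

*Dynamics.* Let $(x_k,y_k)$ be the iterates of the cycle. Since $\psi_y\ge0$,
$$y_k+Y\ge(1-2\mu hq_k)(y_{k-1}+Y).$$
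Multiplying over $k$ proves (i).

Put $X=\sum_kq_k|x_{k-1}|$. We have $x_k=x_0-h\pi_k+\delta_k$ with $|\delta_k|\le6h\lambda X$. Subtracting weighted means and using $h\lambda\le1/32$ gives
$$ha\le2X+12h\lambda X\le3X.\tag{A.1}$$
The bounds $\psi_y\ge|x|-|y|$ and $2\mu\le\lambda$ give
$$y_k\ge y_{k-1}-2h\lambda q_k|y_{k-1}|+hq_k(\lambda|x_{k-1}|-2\mu Y).\tag{A.2}$$

For (ii), define $\underline y_k$ by equality in (A.2), with the same $x_k$ and with $\underline y_0=0$. The right side of (A.2) is increasing in $y_{k-1}$, so $y_k\ge\underline y_k$. Summing absolute increments shows that
$$\max_k|\underline y_k|\le\tfrac{16}{15}h(\lambda X+2\mu Y).$$
Consequently,
$$\underline y_K\ge h(\lambda X-2\mu Y)-\tfrac1{15}h(\lambda X+2\mu Y).$$
This is nonnegative, because the hypothesis and (A.1) give $2\mu Y\le\lambda ha/4\le\frac34\lambda X$.

For (iii), all $y_k$ are nonnegative. Unrolling (A.2) gives $y_K\ge(1-2h\lambda)(y_0+h\lambda X)$. By (A.1), this is at least $(1-2h\lambda)y_0+h^2\lambda a/4$. ∎

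## A.3 Proof of Lemma 3

For a set $A$ of clients, let
$$W(A)=\max_{u\in[-1,1]^A}\int_0^1\Big|\sum_{m\in A}u_m(s_m-\bar s_m)\Big|\,dt.$$
In particular, $W([M])=M\Gamma$. Given a family $\mathcal A$ of disjoint sets, place their maximizing coefficients along orthogonal unit vectors. Minkowski's inequality and (4.1) give
$$\sum_{A\in\mathcal A}W(A)^2\le4M^2\Gamma^2.\tag{A.3}$$

Let $\phi_l$ be mean-zero functions with disjoint supports and $|\phi_l|\le1$, and put $c_{m,l}=\int s_m\phi_l$. Testing against $\sum_l\epsilon_l\phi_l$ shows that $W(A)\ge\sum_{m\in A}|\sum_l\epsilon_lc_{m,l}|$ for all signs $\epsilon_l$. For independent uniform signs, Khintchine's inequality states that $\mathbb E|\sum_l\epsilon_lc_l|\ge(\sum_lc_l^2/3)^{1/2}$. Therefore
$$W(A)\gtrsim\sum_{m\in A}\Big(\sum_lc_{m,l}^2\Big)^{1/2},\qquad W(\{m\})\ge\sum_l|c_{m,l}|.\tag{A.4}$$

Let $\tau$ be the largest round length for which $\sum_{k:q_k\ge\tau}q_k\ge1/36$. The rounds longer than $\tau$ then have total length less than $1/36$. We treat two ranges of classes.

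*Classes with $2^{-j}\ge64\tau$.* Divide $[0,1)$ into $R=2^{j+4}$ equal cells. Call a round *long* if $q_k>1/(4R)$, and note that $1/(4R)\ge\tau$. A long round meets at most $q_kR+2\le9q_kR$ cells. All long rounds together thus meet at most $R/4$ cells.

Fix $m\in A_j$. The other rounds containing $m$ meet at most $2r_m\le R/4$ cells. On each of the at least $R/2$ remaining cells,
$$s_m(t)=\text{constant}-t+\delta(t),\qquad0\le\delta(t)\le1/(4R).$$
Let $\phi_l$ equal $1$ on the left half of cell $l$ and $-1$ on its right half. On each remaining cell,
$$c_{m,l}\ge\frac1{4R^2}-\frac1{8R^2}=\frac1{8R^2}.$$
By (A.4), $W(A_j)\gtrsim n_j8^{-j/2}$ and $W(\{m\})\gtrsim2^{-j}$. Apply (A.3) once to the classes and once to singletons. This gives
$$\sum_{j:\,2^{-j}\ge64\tau}S_j^2\lesssim M^2\Gamma^2.$$

*Classes with $2^{-j}<64\tau$.* These contribute at most a constant times $M^2\tau^3+M\tau^2$ to $S^2$. We bound both terms using the capacity constraint.

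Extend $s_m$ periodically. Its jump at $t_k$ is $p_{m,k}-q_k$, including for $k=K$. These jumps sum to zero over $m$, and at least $M/2$ of them equal $-q_k$. Hence
$$Mq_k\le\sum_m|p_{m,k}-q_k|\le2Mq_k.\tag{A.5}$$

Let $H=\{k:q_k\ge\tau\}$. For $k\in H$, let $\phi_k$ equal $-1$ on $[t_k-\tau/4,t_k)$ and $1$ on $[t_k,t_k+\tau/4)$, modulo one. The supports are disjoint, since the points $t_k$ with $k\in H$ are $\tau$-separated on the circle.

Each $s_m$ is constant on the first interval. On the second, the upper bound in (A.5) gives $\sum_m|s_m(t)-s_m(t_k)|\le M\tau/2$. The lower bound in (A.5) then yields
$$\sum_m|c_{m,k}|\ge\frac\tau4\Big(Mq_k-\frac{M\tau}2\Big)\ge\frac{M\tau q_k}8.$$
By (A.4), Minkowski's inequality and $\sum_{k\in H}q_k\ge1/36$,
$$M\Gamma\gtrsim\Big(\sum_{k\in H}M^2\tau^2q_k^2\Big)^{1/2}\gtrsim M\tau^{3/2},\qquad\sum_mW(\{m\})\gtrsim M\tau.$$
The second estimate, Cauchy–Schwarz and (A.3) give $M\tau^2\lesssim M^2\Gamma^2$.

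Combining the two ranges gives $S^2\lesssim M^2\Gamma^2$. Now apply (3.2). ∎

## A.4 Proof of Lemma 4

Let $\hat C_m(t)$ be the weight uploaded by client $m$ by nominal time $t$. Put
$$Q_j(t)=\sum_{m\in A_j}(\hat C_m(t)-t)u_m,\qquad Q=\sum_jQ_j.$$
Write $\|\cdot\|_2$ for the norm of $L^2([0,1])$. We first prove that $\|Q\|_2\le14S$.

*One class.* Fix $j$ and write $g=g_j$. Let $U_x$ be the sum of the $u_m$ in team $x$. Put $\bar U=\frac1g\sum_xU_x$ and $v_x=U_x-\bar U$. Then
$$\sum_xv_x=0,\qquad\sum_x\|v_x\|^2\le n_j(1+n_j/g)\le2\cdot4^jS_j^2.$$
Completed passes contribute nothing to $Q_j$. Thus $Q_j(t)$ equals $2^{-j}$ times the sum of the $v_x$ over the completed slots of the current pass, plus a remainder of norm at most $2^{-j}\|\bar U\|\le2n_j4^{-j}$. By Cauchy–Schwarz, the remainders of all classes total at most
$$2\sum_jn_j4^{-j}\le2\sqrt2\,S.$$
For $j\le1$, only the remainder is present.

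For $1\le\ell\le j-1$, divide each pass into $2^\ell$ equal blocks of slots. Let $V(J)$ be the sum of the $v_x$ over the teams in block $J$. If $t$ lies in the second, fourth, or any later even-numbered block of its pass, set $T_{j,\ell}(t)=2^{-j}V(J^-)$, where $J^-$ is the preceding block. Otherwise set $T_{j,\ell}(t)=0$.

By the binary expansion of the number of completed slots, these preceding blocks partition the completed slots. So $Q_j$ is $\sum_\ell T_{j,\ell}$ plus the remainder.

Under the multiplier $\gamma$, distinct teams $x,x'$ share a block exactly when the first $\ell$ bits of $\gamma^{-1}(x-x')$ vanish. For uniform nonzero $\gamma$, this has probability $\theta=(g2^{-\ell}-1)/(g-1)$ for every pair. Since $\sum_xv_x=0$,
$$\mathbb E_\gamma\sum_J\|V(J)\|^2=(1-\theta)\sum_x\|v_x\|^2.$$
Algorithm 1 uses each nonzero multiplier at most twice, and reversal preserves the collection of blocks. Therefore
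$$\|T_{j,\ell}\|_2^2\le2\cdot4^{-j}2^{-\ell}\sum_x\|v_x\|^2\le4\cdot2^{-\ell}S_j^2.\tag{A.6}$$

*Different classes.* The function $T_{j,\ell}$ is constant on dyadic intervals of length $2^{-j-\ell}$. It also has integral zero on each dyadic interval of length $2^{1-j}$. Indeed, such an interval is a forward pass followed by its reverse. The former contributes the odd-numbered blocks of the forward order, the latter contributes its even-numbered blocks, and $\sum_xv_x=0$.

It follows that $T_{j,\ell}$ and $T_{j',\ell}$ are orthogonal whenever $j'\ge j+\ell+1$. Split the classes by their residue modulo $\ell+1$ and use (A.6):
$$\Big\|\sum_jT_{j,\ell}\Big\|_2^2\le4(\ell+1)2^{-\ell}S^2.$$
Summing over $\ell$ gives
$$\|Q\|_2\le\Big(2\sqrt2+2\sum_{\ell\ge1}\sqrt{\ell+1}\,2^{-\ell/2}\Big)S\le14S.$$
Taking every $u_m=1$ gives the same bound for $Q^{\mathbf 1}(t)=\sum_m\hat C_m(t)-Mt$.

*From nominal time to rounds.* For $t\in[t_{k-1},t_k)$, put $C_m(t)=\sum_{l<k}p_{m,l}$. Both $(C_m(t))_m$ and $(\hat C_m(t))_m$ describe initial segments of the same list of uploads. One vector therefore dominates the other in every coordinate. Since $Mq_k\le S$,
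$$\sum_m|C_m(t)-\hat C_m(t)|=\Big|Mt_{k-1}-\sum_m\hat C_m(t)\Big|\le S+|Q^{\mathbf 1}(t)|.$$
Finally, $s_m=(\hat C_m-t)+(C_m-\hat C_m)+(t-t_{k-1})$, so
$$\Big\|\sum_ms_m(t)u_m\Big\|\le\|Q(t)\|+|Q^{\mathbf 1}(t)|+2S.$$
Taking $L^2$ norms gives the bound $30S$. ∎
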